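# Optimal Robustness to Adversarial Noise in the Estimation of Structured Signals from Monotone Non-Linear Gaussian Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a unit vector $x_0$ in a closed set $K\subset\mathbb R^n$ from $m$ standard Gaussian measurements. The measurements pass through an *unknown non-decreasing function* $f:\mathbb R\to[0,1]$, and an *adversary* who sees all data then changes them by a root-mean-square amount $\varepsilon$. Genzel's error bound for general convex loss functions contains an additive term $\varepsilon$. We determine the correct dependence on $\varepsilon$ for every such $f$. Let $\Delta_f(t)$ be the $L^2$-change of an observation when the signal is rotated by the angle $t$, and let $d_t$ be the local effective dimension of $K$. With high probability, accuracy $t$ is achieved whenever
$$\Delta_f(t)\gtrsim\varepsilon+\sqrt{(d_t+\log m)/m},$$
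with a numerical constant. If $K$ contains two signals at angle $2t$, the condition $\Delta_f(t)\gtrsim\varepsilon$ is necessary for any better accuracy, even when $f$ is known. Our estimator consists of convex hinge-loss programs followed by a vote, and it uses neither $f$ nor $\varepsilon$. As a consequence, bounded monotone single-index models with Gaussian covariates can be learned agnostically with squared error $O(\mathrm{opt}+(n+\log m)/m)$. For convex $K$, given a rough pilot estimate and the correct scale, a single convex loss attains the same guarantee up to a factor $\log^{1/4}(e/\varepsilon)$ on $\varepsilon$.

## 1. Introduction

### 1.1. Motivation

Suppose that linear measurements $\langle a_i,x_0\rangle$ of a signal are handed to an opponent, who may change them by a root-mean-square amount $\varepsilon$. With enough measurements, the signal can be recovered up to an error of order $\varepsilon$. Nothing better is possible, because the opponent can substitute the measurements of a nearby signal.

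Building on the work of Plan and Vershynin [18], Genzel [10] carried this upper bound over to non-linear observations $f(\langle a_i,x_0\rangle)$ and to a large class of convex loss functions. Up to constants that depend on $f$ and on the loss, his Theorem 2.3 guarantees accuracy $t$ as soon as
$$t\gtrsim\varepsilon+\sqrt{(d_t+1)/m}.\tag{1.1}$$
He calls the term $\varepsilon$ inevitable, and he leaves open how the loss should be chosen when the observation rule is only partly known.

For a non-linear rule, however, imitating a nearby signal can be expensive. If $f$ is the unit step, a rotation by the angle $t$ changes a fraction $t/\pi$ of the observations by one, which costs $\sqrt{t/\pi}$. One may therefore hope for an error of order $\varepsilon^2$, whereas least squares can be pushed off by order $\varepsilon$. This leads to the following question.

> *How much does adversarial noise really cost under a given non-linearity? Can convex programming attain this limit for structured signals, without knowing the non-linearity?*

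We answer both parts for monotone non-linearities.

### 1.2. Observation Model and Noise Sensitivity

We use the model of [10] with isotropic measurements and a deterministic monotone link.

**(M1)** The clean observations are $y_i=f(\langle a_i,x_0\rangle)$ for $i=1,\dots,m$. The vectors $a_i\sim\mathcal N(0,I_n)$ are independent, $f:\mathbb R\to\mathbb R$ is non-decreasing, and $x_0$ is a fixed unit vector in a known closed set $K\subset\mathbb R^n$.

**(M2)** We are given the matrix $A$ with rows $a_i$ and a vector $\tilde y\in\mathbb R^m$, which may depend on $A$, $x_0$ and $f$ in any way. The noise level is $\varepsilon:=\|\tilde y-y\|_2/\sqrt m$.

The *mean width* of $T\subset\mathbb R^n$ is $w(T):=\mathbb E\sup_{x\in T}\langle a_1,x\rangle$. We measure the complexity of the signal set by
$$d_t:=\sup_{\tau\ge t}\frac{w\big((K-x_0)\cap\tau B_2^n\big)^2}{\tau^2},\qquad D_t:=d_t+\log m,\qquad d:=\sup_{t>0}d_t\le n.$$
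For convex $K$, the first supremum is attained at $\tau=t$, so $d_t$ is the local effective dimension used in [10]. In general, $d_t$ is non-increasing, and $d_{t/a}\le a^2d_t$ for $a\ge1$.

**Definition 1.1.** The *noise sensitivity* of a bounded function $f$ at the angle $t\in[0,\pi]$ is
$$\Delta_f(t):=\Big(\mathbb E\big[f(g)-f(g\cos t+\xi\sin t)\big]^2\Big)^{1/2},$$
where $g$ and $\xi$ are independent standard Gaussian variables.

The triangle inequality shows that $\Delta_f$ is subadditive. In terms of Hermite coefficients, $\Delta_f(t)^2=2\sum_k\hat f_k^2(1-\cos^kt)$. Hence $\Delta_f$ is continuous, it is non-decreasing on $[0,\pi/2]$, and
$$\Delta_f(t)\ge2\,\big|\mathbb E[f(g)g]\big|\,\sin(t/2).\tag{1.2}$$

### 1.3. A First Recovery Guarantee

The following is a simplified form of our main result, Theorem 2.2.

**Theorem 1.2.** *Assume (M1) and (M2). There is an estimator $\hat x$, computed from $A$, $\tilde y$ and $K$ alone by at most $m\log_2m$ convex programs and a weighted vote, with the following property. With probability at least $1-1/m$, for all non-decreasing $f:\mathbb R\to[0,1]$ and all $\tilde y\in[0,1]^m$,*
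$$\Delta_f\big(\angle(\hat x,x_0)\big)\le C\Big(\varepsilon+\sqrt{\frac{d+\log m}{m}}\Big),$$
*where $C$ is a numerical constant.*

Informally:

> *For a monotone link, the accuracy $t$ in (1.1) can be replaced by the noise sensitivity $\Delta_f(t)$, and the constant then depends on the link only through its range.*

By (1.2), the resulting rate is never slower than (1.1) for a fixed non-constant link. It is faster for links with jumps or sufficiently sharp cusps. Proposition 2.3 shows that the dependence on $\varepsilon$ is optimal for each individual link.

### 1.4. Contributions and Related Work

Convex loss minimization is known to recover the direction of $x_0$ under a misspecified link since the work of Li and Duan [13]. Structured versions appear in [18, 10]. Later results on adversarial noise for the Lasso and for projected gradient descent [12, 1] account for sparse outliers more carefully, but remain linear in $\varepsilon$ for general perturbations. Hinge-loss estimators for structured 1-bit recovery were studied in [11], and adversarial bit flips in [17, 16].

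The closest results come from agnostic learning, where the pairs $(a_i,\tilde y_i)$ are independent and identically distributed. For Gaussian covariates, constant-factor guarantees were obtained for halfspaces with arbitrary thresholds in [7, 9]. Zarifis, Wang, Diakonikolas and Diakonikolas obtained them for known monotone links [21] and then for unknown ones [20]. The latter result concerns unstructured signals, and its sample size is polynomial in $n$, the inverse accuracy and regularity parameters of the link. Theorem 1.2 goes further in three respects:

- The sample size is linear in the effective dimension and, up to a logarithm, in the inverse squared error. No regularity parameter enters.
- The signal set is an arbitrary closed set.
- The adversary may inspect the whole sample.

Two ingredients are borrowed. Minimizing a hinge loss over shrinking balls is the localization method of Awasthi, Balcan and Long [4]. Thresholding the labels and calling a halfspace learner serves as an initialization in [21].

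Our main new observation is that thresholding already gives the *final* accuracy. The adversary may be able to ruin any single threshold cheaply. But if the thresholds are weighted by the spacings of the observed labels, ruining half of the weight at scale $t$ requires noise of order $\Delta_f(t)$. We also prove a mean-width bound for the 1-bit problem whose constant is uniform in the threshold, and we introduce a link-free convex loss that is optimally robust up to a fourth root of a logarithm.

### 1.5. Outline and Notation

Section 2 describes the estimators and states the results. Section 3 contains examples and the application to agnostic learning. Section 4 lists limitations and open questions. The longer proofs are collected in Section 5.

We assume $m\ge8$ and treat convex programs as solved exactly. The letters $c,C$ denote positive numerical constants, and $\lesssim$ and $\asymp$ hide such constants. The standard Gaussian measure on $\mathbb R$ is $\gamma$, with density $\varphi$ and tail $\bar\Phi(u)=\gamma((u,\infty))$. We put $g_i:=\langle a_i,x_0\rangle$ and $\mathbf g:=Ax_0$. The $g_i$ are almost surely distinct, and $\mathbf g$ is independent of the restriction of $A$ to $x_0^\perp$. The orthogonal projection onto $x_0^\perp$ is $\Pi$. Order statistics are increasing, and $u_+:=\max\{u,0\}$.

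## 2. Main Results

### 2.1. One-Bit Observations with an Unknown Threshold

For $1\le k<m$ and $t>0$, put
$$p_k:=\frac{\min\{k,m-k\}}m,\qquad M_k(t):=m\,p_k\min\Big\{1,\ t\sqrt{\log(1/p_k)}\Big\}.$$
One should think of $M_k(t)$ as the number of labels that change when a halfspace of mass $p_k$ is rotated by the angle $t$. Let $\mathcal T$ be the set of powers of two in $[1/m,1/8]$. Let $\delta>0$ be a small numerical constant, which is fixed in the proof.

**Procedure 1.** The input is a set $\tilde P\subset\{1,\dots,m\}$ of size $m-k$.

1. Maximize
$$\frac1{m-k}\sum_{i\in\tilde P}\langle a_i,x\rangle-\frac1k\sum_{i\notin\tilde P}\langle a_i,x\rangle$$
over $x\in K\cap B_2^n$, in the manner of [17]. Put $\bar x:=x/\|x\|_2$, or take any unit vector if $x=0$.
2. For each $\tau\in\mathcal T$ in decreasing order, let $j:=\lceil\delta M_k(\tau)\rceil$. For this round, set aside the $j$ indices in $\tilde P$ with the smallest values $\langle a_i,\bar x\rangle$ and the $j$ indices outside $\tilde P$ with the largest values. With sums running over the remaining indices, define
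$$\ell(v):=\min_{\beta\in\mathbb R}\Big\{\sum_{i\in\tilde P}(\beta-v_i)_++\sum_{i\notin\tilde P}(v_i-\beta)_+\Big\}.$$
Minimize $\ell(Ax)$ over $x\in\operatorname{conv}\big(K\cap(\bar x+\tau B_2^n)\big)$, and replace $\bar x$ by $x/\|x\|_2$. If this set is empty, keep $\bar x$.
3. Return the last $\bar x$.

Let $P_k$ be the set of indices of the $m-k$ largest $g_i$.

**Theorem 2.1.** *Let $A$, $x_0$ and $K$ be as in (M1). There is a numerical constant $C_1\ge1$ such that the following holds with probability at least $1-1/m$. For all $k$, all $\tilde P$ of size $m-k$ and all $t\in(0,1]$ with*
$$M_k(t)\ge C_1\big(|\tilde P\setminus P_k|+D_t\big),$$
*the output of Procedure 1 is within Euclidean distance $t$ of $x_0$.*

### 2.2. A Recovery Guarantee for General Monotone Links

Put $\kappa:=1/(5C_1)$. The next procedure has an optional *cutoff* $D\ge0$, whose default value is $0$.

**Procedure 2.**

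1. For every $k$ with $\tilde y_{(k)}<\tilde y_{(k+1)}$, apply Procedure 1 to $\{i:\tilde y_i>\tilde y_{(k)}\}$. Call the result the *candidate* $\hat x_k$.
2. For each such $k$ and each $\tau\in\mathcal T$, let $j:=\lceil\kappa M_k(\tau)\rceil$ and
$$\pi_\tau(k):=\frac jm\int_{\tilde y_{(k)}}^{\tilde y_{(k+1)}}\omega_j(\theta)\,d\theta,$$
where $\omega_j(\theta)$ is the $j$-th smallest of the numbers $|\tilde y_i-\theta|$. If $\kappa M_k(\tau)<256D$, put $\pi_\tau(k):=0$ instead.
3. A candidate *passes at scale $\tau$* if the candidates within distance $2\tau$ of it carry more than half of the total weight $\pi_\tau$. Return a candidate $\hat x$ that passes the longest initial run of the scales $1/8,1/16,\dots$. If there is no candidate, return any unit vector.

For $R\ge1$, let $f_R$ be the function that equals $f$ on $[-R,R]$, equals $f(R)$ to the right of this interval, and equals $f(-R)$ to the left.

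**Theorem 2.2.** *Assume (M1) and (M2). There is a numerical constant $C$ such that, with probability at least $1-1/m$, the following statements hold for all non-decreasing $f$, all $\tilde y$ and all $t\in(0,1]$.*

*(a) Suppose that $f$ and $\tilde y$ take values in $[0,1]$ and that*
$$\Delta_f(t)\ge C\Big(\varepsilon+\sqrt{D_t/m}\Big).\tag{2.1}$$
*Then Procedure 2 with cutoff $0$ satisfies $\angle(\hat x,x_0)\le t$.*

*(b) Suppose that Procedure 2 is run with a cutoff $D\ge D_t$, and that for some $R\ge1$,*
$$\Delta_{f_R}(t)>C\varepsilon\qquad\text{and}\qquad m\,t\,\bar\Phi(R)\ge CD.$$
*Then $\angle(\hat x,x_0)\le t$. Here no bound on $f$ or $\tilde y$ is required.*

In part (a), labels outside $[0,1]$ can be clipped without increasing $\varepsilon$, and other bounded ranges are handled by rescaling.

Part (b) removes the rate $m^{-1/2}$ when an upper bound $D\ge d+\log m$ is available. Applying (1.2) to $f_R$, we obtain for every non-constant monotone link
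$$\angle(\hat x,x_0)\le C_f\,(\varepsilon+D/m),$$
with a constant depending only on $f$. If $f$ has a jump, then $\Delta_{f_R}(t)^2\ge c_ft$ for a suitable $R$, and the bound improves to $C_f(\varepsilon^2+D/m)$.

### 2.3. A Matching Lower Bound

The usual two-point argument shows that the noise condition in (2.1) cannot be weakened for any link.

**Proposition 2.3.** *Let $f$ be bounded, let $x,x'\in K$ be unit vectors at angle $2t$, and suppose that $\varepsilon_0\ge4\Delta_f(t)$. Consider any estimator, which may know $f$, $\varepsilon_0$, $x$ and $x'$. For one of the two signals there is an adversary with noise level at most $\varepsilon_0$, and with labels in the range of $f$, who forces an angular error of at least $t$ with probability at least $3/8$.*

*Proof.* We have $\Delta_f(2t)\le\varepsilon_0/2$. By Markov's inequality, $\|f(Ax)-f(Ax')\|_2\le\varepsilon_0\sqrt m$ with probability at least $3/4$. On this event the adversary reports $f(Ax')$ for either signal, and otherwise changes nothing. Every output has angle at least $t$ to one of the two signals. ∎

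The term $d/m$ is of the right order in the worst case over links: for the unit step and $K=\mathbb R^n$, an angular error of order $n/m$ is unavoidable even without noise [15]. We do not claim that this term is optimal for each link.

### 2.4. A Single Convex Loss Function

Procedure 2 solves many programs. Almost the same robustness is available from one convex loss, which depends on neither $f$ nor $\varepsilon$:
$$\mathcal L(v):=\int_0^1\min_{\beta\in\mathbb R}\ \sum_{i=1}^m\big((\theta-\tilde y_i)(v_i-\beta)\big)_+\,d\theta,\qquad v\in\mathbb R^m.$$
This function is convex and positively homogeneous.

To relate it to the class studied in [10], freeze the intercepts at $\beta=f^{-1}(\theta)$. The result is a separable loss with derivative $\frac12(f(v)-y)\,|f(v)-y|$. The classical matching loss [3] has derivative $f(v)-y$. Squaring the residual makes the adversary's influence on the gradient quadratic in the perturbation.

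**Theorem 2.4.** *Assume (M1) and (M2), let $K$ be convex, and fix $t\in(0,1]$. With probability at least $1-1/m$, the following holds for all non-decreasing $f:\mathbb R\to[0,1]$, all $\tilde y\in[0,1]^m$ and all $\bar x$ with $\|\bar x-x_0\|_2\le1/4$. If*
$$\Delta_f(t)\ge C\Big(\varepsilon\log^{1/4}(e/\varepsilon)+\sqrt{D_t/m}\Big),$$
*where $C$ is a numerical constant, then every solution $\hat x$ of*
$$\min_{x\in K}\ \mathcal L(Ax)\quad\text{subject to}\quad\langle\bar x,x\rangle=\langle\bar x,x_0\rangle\tag{2.2}$$
*satisfies $\|\hat x-x_0\|_2\le t$.*

**Remark 2.5.** (1) The pilot $\bar x$ keeps the solution away from zero and may be computed from the same data. The scalar $\langle\bar x,x_0\rangle$ is a tuning parameter, comparable to the scale $\mu$ in [10]. If $K$ is a cone, every positive value gives the same direction.

(2) For convex margin losses on Gaussian 1-bit observations, a factor $\sqrt{\log(1/\varepsilon)}$ on the flip rate $\varepsilon^2$ is known to be unavoidable [8]. This is the same factor as in Theorem 2.4. Procedure 1 avoids it by setting observations aside. ◊

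## 3. Consequences and Examples

### 3.1. Examples of Signal Sets

**Example 3.1.** (1) *Convex sets.* If $K$ is convex, the feasible sets in Procedure 1 are intersections of $K$ with a ball. The quantity $d$ is then the squared mean width of the part of the descent cone at $x_0$ inside the unit ball. For a subspace, $d\le\dim K$.

(2) *Approximately sparse vectors.* For $K=\sqrt sB_1^n\cap B_2^n$, one has $d_t\lesssim s\log(2n/s)/t^2$ by [17]. For the unit step, Theorem 2.2(a) gives an error of order
$$\varepsilon^2+\Big(\frac{s\log(2n/s)}m\Big)^{1/3}.$$

(3) *Sparse vectors.* Let $K$ be the set of $s$-sparse vectors, so that $d\lesssim s\log(2n/s)$. The first step of Procedure 1 is then hard thresholding. Following an idea of Zhang [22], the convex hull in the second step can be replaced by the tractable set
$$(\bar x+\tau B_2^n)\cap\big(x'+2\sqrt{2s}\,\tau B_1^n\big),$$
where $x'$ is a best $s$-term approximation of $\bar x$. If $\|\bar x-x_0\|_2\le\tau$, this set contains $x_0$ and lies in $x_0+E_\tau$, where $E_\tau:=2\tau B_2^n\cap4\sqrt{2s}\,\tau B_1^n$. These inclusions and the width of $E_\tau$ are all that Subsection 5.2 uses. Hence Theorems 1.2, 2.1 and 2.2 hold for this variant with $Cs\log(2n/s)$ in place of $d$ and $d_t$. No knowledge of $\|x_0\|_1$ is needed. ◊

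### 3.2. Examples of Non-Linear Models

**Example 3.2.** Write $[u]:=\min\{1,u_+\}$ and $\zeta:=\varepsilon+\sqrt{(d+\log m)/m}$. Direct computation of $\Delta_f(t)$ for $t\le1$ and Theorem 2.2(a) give the following, up to constants that depend on $a$ in the last row only.

| Link | $f(u)$ | $\Delta_f(t)^2$ | Error bound |
|---|---|---|---|
| Unit step | $\mathbb 1\{u>0\}$ | $t$ | $\zeta^2$ |
| Quantizer, $1/q\in\mathbb N$ | $q\lfloor[u]/q\rfloor$ | $qt+t^2$ | $\min\{\zeta,\ \zeta^2/q\}$ |
| Saturation, $L\ge1$ | $[Lu]$ | $\min\{t,Lt^2\}$ | $\zeta^2+\zeta/\sqrt L$ |
| Power law, $0<a<\frac12$ | $[u]^a$ | $t^{1+2a}$ | $\zeta^{2/(1+2a)}$ |

The same estimator achieves all four bounds. Least squares does not. Let $x_1\perp x_0$ be a unit vector, and add $2\varepsilon\le1$ to each label with $g_i<0$ and $\langle a_i,x_1\rangle>0$. As $m\to\infty$, the noise level tends to $\varepsilon$, and the unconstrained least-squares direction is off by order $\varepsilon$ in every row. ◊

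### 3.3. Agnostic Learning

**Corollary 3.3.** *Let $(a,\tilde y)$ be any random pair with $a\sim\mathcal N(0,I_n)$ and $\tilde y\in[0,1]$. Fix a unit vector $x_0\in K$ and a non-decreasing $f:\mathbb R\to[0,1]$, and put $\mathrm{opt}:=\mathbb E(\tilde y-f(\langle a,x_0\rangle))^2$. From $K$ and $2m$ independent samples, one can compute a unit vector $\hat x$ and a non-decreasing function $\hat f$ such that, with probability at least $1-4/m$,*
$$\mathbb E\big(\tilde y-\hat f(\langle a,\hat x\rangle)\big)^2\le C\Big(\mathrm{opt}+\frac{d+\log m}m\Big).$$

*Proof.* Let $Z$ denote the bracket on the right. Compute $\hat x$ from the first $m$ samples. Chernoff's inequality gives $\varepsilon^2\lesssim Z$, so Theorem 1.2 yields $\mathbb E(\tilde y-f(\langle a,\hat x\rangle))^2\lesssim Z$. By Chernoff's inequality again, the empirical mean square of these residuals on the second $m$ samples is $O(Z)$.

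Split $\mathbb R$ into intervals of equal Gaussian mass $p\asymp(\log m)/m$. Choose the constant so large that each interval contains at least $mp/2$ of the new values $\langle a_i,\hat x\rangle$, with probability at least $1-1/m$. On each interval, let $\hat f$ be the average label. There, $|\hat f-f|$ is at most the oscillation of $f$ plus the root-mean-square residual. The oscillations sum to at most one, so $\|\hat f-f\|_{L^2(\gamma)}^2\lesssim p+Z$. Finally, sort the values of $\hat f$. This does not increase the distance to the monotone function $f$. ∎

## 4. Conclusion and Outlook

For monotone links and Gaussian measurements, the cost of adversarial noise is governed by the noise sensitivity $\Delta_f$. Not knowing the link or the noise level changes only a numerical constant. Several questions remain.

- *Random links.* We count all noise in $\varepsilon$. Unlike the bounds of [10], ours therefore do not vanish as $m\to\infty$ under independent noise of fixed size. A sharp result for both kinds of noise would be desirable.
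- *Other measurements.* The proofs use Gaussian vectors with known covariance and a fixed signal. Non-Gaussian designs and uniformity in $x_0$ are not covered.
- *Non-monotone links.* Proposition 2.3 still applies, but the level sets are no longer halfspaces.
- *Constants.* We have not tried to optimize $\delta$, $\kappa$ or $C$.

## 5. Proofs of the Main Results

### 5.1. Preliminaries

Besides Chernoff's inequality, we use four standard facts. Below, $\boldsymbol\xi$ and $\boldsymbol\xi'$ are independent standard Gaussian vectors.

**(T1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Lu$ with probability at most $e^{-u^2/2}$ [5].

**(T2)** *Sudakov–Fernique inequality* [2, Thm. 2.2.3]. If two bounded Gaussian processes have the same mean function and the increments of the first have no larger variance, then its expected supremum is no larger.

**(T3)** *Gordon's inequality* [6, 19]. For a standard Gaussian matrix $G$, compact sets $H$ and $\Psi$, a vector $v$ and $u\in\mathbb R$,
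$$\mathbb P\Big[\min_{h\in H}\max_{\psi\in\Psi}\langle\psi,v+Gh\rangle<u\Big]\le2\,\mathbb P\Big[\min_{h\in H}\max_{\psi\in\Psi}\big\{\langle\psi,v+\|h\|_2\boldsymbol\xi\rangle-\|\psi\|_2\langle\boldsymbol\xi',h\rangle\big\}\le u\Big].$$

**(T4)** *Symmetrization and contraction* [14]. For a $1$-Lipschitz function $\phi$, a bounded set $H$ and an index set $S$,
$$\mathbb E\sup_{h\in H}\sum_{i\in S}\big(\phi(\langle a_i,h\rangle)-\mathbb E\phi(\langle a_i,h\rangle)\big)\le2\sqrt{|S|}\,w(H).$$

We also recall that mean width is unchanged by convex hulls and does not increase under orthogonal projections. Write $N(I):=|\{i:g_i\in I\}|$.

**Lemma 5.1.** *With probability at least $1-m^{-3}$, all intervals $I$ satisfy*
$$\tfrac12m\gamma(I)-C_0\log m\le N(I)\le2m\gamma(I)+C_0\log m.\tag{5.1}$$
*For a fixed set $T\subset\varrho B_2^n$, with probability at least $1-m^{-3}$, all $1\le j\le m$ satisfy*
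$$\sup_{x\in T}\ \max_{|S|\le j}\ \sum_{i\in S}|\langle a_i,x\rangle|\le\sqrt j\,w(T)+C\varrho\,j\sqrt{\log(em/j)}.\tag{5.2}$$

*Proof.* Apply Chernoff's inequality to the $O(m^2)$ intervals whose endpoints are Gaussian quantiles of order $i/m$. Every interval can be approximated from inside and outside by such intervals up to mass $2/m$. This gives (5.1).

For a fixed signed set of $j$ indices, $\sup_{x\in T}\sum\pm\langle a_i,x\rangle$ has mean $\sqrt j\,w(T)$ and is $\varrho\sqrt j$-Lipschitz in $A$. There are at most $(2em/j)^j$ signed sets, and $j\log(em/j)\ge\log m$. Now (T1) and a union bound give (5.2). ∎

Next we discretize the noise sensitivity. For $t\in(0,1]$ and $\eta\in(0,1/2]$, define the *$(t,\eta)$-grid* by
$$u_0=0,\qquad u_{l+1}=u_l+\eta\min\{t,1/u_l\},\qquad u_{-l}=-u_l\qquad(l\ge0).$$
For $l\in\mathbb Z$, put
$$I_l:=[u_l,u_{l+1}],\qquad\gamma_l:=\gamma(I_l),\qquad J_l:=f(u_{l+1})-f(u_l).$$
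For $u\in I_l$, the length of $I_l$ lies between $\eta\min\{t,1/|u|\}$ and twice this value. Hence $\varphi$ varies by a bounded factor over adjacent cells, and $\gamma_{l+1}\asymp\gamma_l$. Since $\varphi(u)\asymp(1+|u|)\bar\Phi(|u|)$, we also have
$$\gamma_l\asymp\eta\,\bar p_l\min\Big\{1,\ t\sqrt{\log(1/\bar p_l)}\Big\},\qquad\bar p_l:=\bar\Phi(|u_l|),\tag{5.3}$$
with constants that do not depend on $\eta$.

**Lemma 5.2.** *Every bounded non-decreasing $f$ satisfies $\Delta_f(t)^2\le36\eta^{-2}\sum_lJ_l^2\gamma_l$.*

*Proof.* Let $\Lambda$ denote the sum, and let $F$ be the piecewise linear interpolant of $f$ on the grid. With norms in $L^2(\gamma)$,
$$\|f-F\|^2\le\Lambda,\qquad\int F'(u)^2\min\{t,1/|u|\}^2\,d\gamma(u)\le\Lambda/\eta^2.$$
Write $F=F_1+F_2$, where $F_1$ is continuous, equals $F$ on $[-1/t,1/t]$, and is constant on either side.

The variables $g\cos\vartheta+\xi\sin\vartheta$ and $-g\sin\vartheta+\xi\cos\vartheta$ are independent. Differentiating in $\vartheta$ and integrating over $[0,t]$ therefore gives $\Delta_{F_1}(t)\le t\|F_1'\|\le\sqrt\Lambda/\eta$.

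For $F_2$, integration by parts gives
$$\int_{1/t}^\infty F_2^2\,\varphi\,du=2\int_{1/t}^\infty F_2F_2'\,\bar\Phi\,du\le2\int_{1/t}^\infty\frac{|F_2F_2'|}u\,\varphi\,du.$$
The negative half-line is treated in the same way. By Cauchy–Schwarz, $\|F_2\|\le2\|F_2'/u\|\le2\sqrt\Lambda/\eta$. Altogether,
$$\Delta_f(t)\le2\|f-F\|+\Delta_{F_1}(t)+2\|F_2\|\le6\sqrt\Lambda/\eta.\qquad∎$$

### 5.2. Proof of Theorem 2.1

Replacing $A$ by $-A$ and exchanging the two classes, we may assume $k\ge m/2$. Let $C_2$ be a large numerical constant, and consider a pair $(k,\tau)$ with $\tau\in\mathcal T$ and $M_k(\tau)\ge C_2D_\tau$. The unnamed constants in this subsection depend on neither $\delta$ nor $C_2$. We choose $\delta$ first and $C_2$ afterwards.

Abbreviate $P:=P_k$, $p:=p_k$ and $b:=g_{(k)}$, and put
$$\lambda:=\sqrt{\log(1/p)},\qquad\rho:=\min\{\tau,1/\lambda\},\qquad r:=\tau^2/\rho\ge\tau,\qquad M:=M_k(\tau)=mp\lambda\rho.$$
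Condition on a vector $\mathbf g$ that satisfies (5.1). We have $N((b,\infty))=mp\ge C_2\log m$ and $N((-\infty,b])\ge m/2$. It follows that
$$\bar\Phi(b)\asymp p,\qquad b>-1,\qquad\lambda\asymp b+2,\qquad M\asymp m\rho\,\varphi(b).\tag{5.4}$$

Let $E_\tau:=\operatorname{conv}\big((K-x_0)\cap2\tau B_2^n\big)$. If $\|\bar x-x_0\|_2\le\tau$, the feasible set of round $\tau$ contains $x_0$ and lies in $x_0+E_\tau$. The set $H:=2\Pi E_{2\tau}$ is compact and convex, contains $0$, and satisfies
$$H\subset8\tau B_2^n,\qquad w(H)\le8\tau\sqrt{d_\tau}.$$

The first lemma limits how far a small set of observations can cross the threshold. For $h\in H$, put
$$e_i(h):=\big(2|\langle a_i,h\rangle|-|g_i-b|\big)_+.$$
For $v=\mathbf g+Ah$, we then have
$$b-v_i\le e_i(h)\quad(i\in P),\qquad v_i-b\le e_i(h)\quad(i\notin P).\tag{5.5}$$

**Lemma 5.3.** *With conditional probability at least $1-m^{-4}$, all $h\in H$ and all index sets $S$ satisfy*
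$$\sum_{i\in S}e_i(h)\le Cr\big(|S|+\sqrt{|S|M}\big).$$

*Proof.* By (5.4), there is a numerical constant $L$ with $L/(529\rho)\ge|b|+1/\rho$. Let $Q$ be the box $\{v:|v_i|\le|g_i-b|+Lr\text{ for all }i\}$, and put
$$X(h):=\operatorname{dist}(2Ah,Q)=\sup_{\|\psi\|_2\le1}\Big\{2\langle\psi,Ah\rangle-\sup_{v\in Q}\langle\psi,v\rangle\Big\}.$$
The increments of $2\langle\psi,Ah\rangle$ have variance at most $512\tau^2\|\psi-\psi'\|_2^2+8\|h-h'\|_2^2$. By (T2),
$$\mathbb E\sup_{h\in H}X(h)\le\mathbb E\operatorname{dist}(23\tau\boldsymbol\xi,Q)+3w(H).$$
Using $\mathbb E(|\xi|-u)_+^2\le e^{-u^2/2}$ and $(|g_i-b|+Lr)^2\ge2Lr|g_i-b|$, we obtain
$$\mathbb E\operatorname{dist}(23\tau\boldsymbol\xi,Q)^2\le529\tau^2\sum_ie^{-(|b|+1/\rho)|g_i-b|}.$$
The summand is a $[0,1]$-valued function of $g_i$ whose superlevel sets are intervals. By (5.1) and $\varphi(b+u)\le\varphi(b)e^{|bu|}$, the sum is at most $4m\rho\,\varphi(b)+C_0\log m\lesssim M$.

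Since $\sup_HX$ is $16\tau$-Lipschitz in $A$, (T1) gives $\sup_HX\le C\tau\sqrt M$ with the required probability. Finally, $X(h)^2=\sum_i(e_i(h)-Lr)_+^2$, and so $\sum_{i\in S}e_i(h)\le Lr|S|+\sqrt{|S|}\,X(h)$. ∎

The second lemma shows that every error of size $\tau/2$ produces many crossings.

**Lemma 5.4.** *With conditional probability at least $1-m^{-4}$, the following holds for every $h\in H$ with $\|h\|_2=\tau/2$. There are sets $S\subset P$ and $S'\subset P^c$ of equal size such that $v=\mathbf g+Ah$ satisfies*
$$\sum_{i\in S'}v_i-\sum_{i\in S}v_i\ge c\,rM.$$

*Proof.* We first study the vector $v^\circ:=\mathbf g+\frac\tau2\boldsymbol\xi$. By (5.1) and (5.4), at least $cM$ of the $g_i$ lie in $(b,b+\rho]$. Each such index belongs to $P$ and satisfies $v_i^\circ\le b$ if $\xi_i\le-2$.

For the other class, put $\sigma:=\tau b_+/2$ and $a:=\tau^2b_+/16$. Then $a+\tau\gtrsim r$, and
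$$\varphi(b-a)=\varphi(b)\,e^{ab_+-a^2/2}\ge\varphi(b)\,e^{\sigma^2/5}.$$
By (5.1), at least $cMe^{\sigma^2/5}$ of the $g_i$ lie in $[b-a-\rho,\,b-a]$. Each such index lies outside $P$ and satisfies $v_i^\circ\ge b+a+\tau$ if $\xi_i\ge\sigma/2+4$. This has probability at least $\varphi(\sigma/2+5)\ge ce^{-\sigma^2/5}$.

By Chernoff's inequality, there is an integer $j_0\asymp M$ such that, with probability at least $1-2e^{-cM}$, both classes contain at least $j_0$ successful indices. Let $\Psi$ consist of the vectors $\mathbb 1_{S'}-\mathbb 1_S$ with $S\subset P$, $S'\subset P^c$ and $|S|=|S'|=j_0$. On this event,
$$\max_{\psi\in\Psi}\langle\psi,v^\circ\rangle\ge j_0(a+\tau)\ge c\,rM.$$
All $\psi\in\Psi$ have norm $\sqrt{2j_0}$. By (T1), with probability at least $1-m^{-5}$,
$$\sqrt{2j_0}\,\sup_{h\in H}\langle\boldsymbol\xi',h\rangle\le C\tau\sqrt{MD_\tau}\le CrM/\sqrt{C_2}.$$
For large $C_2$, the claim follows from (T3). ∎

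*Proof of Theorem 2.1.* Let $\psi_k:=\mathbb 1_{P}/(m-k)-\mathbb 1_{P^c}/k$, so that $\|\psi_k\|_2^2\le2/(mp)$. By (T1), with conditional probability at least $1-m^{-4}$,
$$\sup_{x\in K\cap B_2^n}\langle\psi_k,A\Pi x\rangle\le C\sqrt{D_{1/8}/(mp)}.\tag{5.6}$$
We work on the event where (5.1) holds, (5.2) holds for $T=(K-x_0)\cap2B_2^n$, and (5.6) and the two lemmas hold for all admissible pairs $(k,\tau)$. It has probability at least $1-1/m$ and does not depend on $\tilde P$.

Put $\nu:=|\tilde P\setminus P|$ and $C_1:=4096\,C_2$. Since $M_k(t)\le mt$, the hypothesis implies that there is $t_*\in\mathcal T$ with $t/16<t_*\le t/8$. For all $\tau\in\mathcal T$ with $\tau\ge t_*$, we have $M_k(\tau)\ge M_k(t)/16$ and $D_\tau\le256D_t$. Hence
$$M_k(\tau)\ge C_2(\nu+D_\tau).\tag{5.7}$$

(1) *Initialization.* Let $x$ be the maximizer in the first step, and put $\alpha:=\langle x,x_0\rangle$. Define $\tilde\psi$ like $\psi_k$, with $\tilde P$ in place of $P$. From $\langle\tilde\psi,A(x-x_0)\rangle\ge0$ we get
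$$(1-\alpha)\langle\psi_k,\mathbf g\rangle\le\langle\psi_k,A\Pi x\rangle+\langle\tilde\psi-\psi_k,A(x-x_0)\rangle.$$
At least $cm$ of the $g_i$ lie below $-2$. Therefore
$$\langle\psi_k,\mathbf g\rangle\ge\frac1k\sum_{i\notin P}(b-g_i)\ge c(b+2)\gtrsim\lambda.$$

By (5.6) and (5.7), the first term on the right is at most $C/\sqrt{C_2}$. The vector $\tilde\psi-\psi_k$ has $2\nu$ non-zero entries, each at most $2/(mp)$ in absolute value. Applying (5.2) with $j=\lceil2mp/C_2\rceil$ bounds the second term by $C(\lambda+\sqrt{\log C_2})/C_2$. For large $C_2$, it follows that $\|x-x_0\|_2^2\le2(1-\alpha)\le2^{-8}$.

Thus the following statement is true at the start of the round $\tau=1/8$:
$$\bar x\text{ is the normalization of a point of }x_0+E_{2\tau},\qquad\|\bar x-x_0\|_2\le\tau.\tag{5.8}$$
We show that each round with $\tau\ge t_*$ passes (5.8) on to $\tau/2$. Taking $C_2\ge2/\delta$, we see from (5.7) that $j=\lceil\delta M\rceil$ satisfies $2\nu\le j\le2\delta M$.

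(2) *The loss at the signal is small.* By (5.8), $\bar x$ is a positive multiple of $x_0+\bar h$ for some $\bar h\in H$. The indices set aside are therefore determined by the order of $\bar v:=\mathbf g+A\bar h$.

Of the $j$ indices removed from $\tilde P$, at least $j/2$ belong to $P$. By Lemma 5.3, one of them has $e_i(\bar h)\le Cr/\sqrt\delta$. By (5.5), every retained $i\in\tilde P$ then satisfies $\bar v_i\ge b-Cr/\sqrt\delta$. If such an index lies outside $P$, we get $|g_i-b|\le|\langle a_i,\bar h\rangle|+Cr/\sqrt\delta$, and hence
$$|g_i-b|\le e_i(\bar h)+2Cr/\sqrt\delta.$$
The same argument applies to the retained indices in $P\setminus\tilde P$.

With the intercept $\beta=b$, only these mislabeled indices contribute to $\ell(\mathbf g)$, and there are at most $j$ of them. Lemma 5.3 gives
$$\ell(\mathbf g)\le C\sqrt\delta\,rM.\tag{5.9}$$

(3) *The loss away from the signal is large.* Let $h\in H$ with $\|h\|_2=\tau/2$, and put $v:=\mathbf g+Ah$. Match the sets of Lemma 5.4 into pairs $(i,i')\in S\times S'$. Discard each pair that contains an index that is mislabeled or set aside. At most $3j$ pairs are discarded. By (5.5) and Lemma 5.3, the sum of $v_{i'}-v_i$ over them is at most $C\sqrt\delta\,rM$.

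Each remaining pair contributes at least $v_{i'}-v_i$ to the loss, whatever the intercept. Therefore
$$\ell(\mathbf g+Ah)\ge(c-C\sqrt\delta)\,rM.$$
Comparing with (5.9), we can fix $\delta$ such that
$$\ell(\mathbf g+Ah)>2\ell(\mathbf g)\qquad\text{for all }h\in H\text{ with }\|h\|_2=\tau/2.\tag{5.10}$$

(4) *Conclusion.* Let $x$ be the minimizer in this round. Then $x\in x_0+E_\tau$, so $x=\alpha(x_0+h)$ with $\alpha\ge1/2$ and $h\in H$. Since $x_0$ is feasible and $\ell$ is positively homogeneous, $\ell(\mathbf g+Ah)\le2\ell(\mathbf g)$. By convexity, this inequality holds on the whole segment from $0$ to $h$. Now (5.10) forces $\|h\|_2<\tau/2$, which proves (5.8) for $\tau/2$.

After the round $t_*$, the error is at most $t_*/2$. Any later round $\tau$ moves $\bar x$ by at most $2\tau$, whatever the data. The final error is thus at most $t_*/2+2t_*\le t$. ∎

### 5.3. Proofs of Theorems 2.2 and 1.2

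We stay on the event of the previous proof, which includes (5.1). The rest of the argument is deterministic. Fix $\tau\in\mathcal T$, and call a candidate *bad* if $\|\hat x_k-x_0\|_2>\tau$. We bound the weight of the bad candidates from above and the total weight from below.

**Lemma 5.5.** *The bad candidates with $\kappa M_k(\tau)\ge D_\tau$ have total weight at most $\varepsilon^2/2$. If $\tilde y\in[0,1]^m$, the candidates with $\kappa M_k(\tau)<D_\tau$ have total weight at most $2D_\tau/m$.*

*Proof.* For $\theta\in\mathbb R$, let $F(\theta)$ be the set of indices for which exactly one of $y_i$ and $\tilde y_i$ exceeds $\theta$. Then
$$\int_{\mathbb R}\sum_{i\in F(\theta)}|\tilde y_i-\theta|\,d\theta=\frac12\sum_i(\tilde y_i-y_i)^2=\frac{m\varepsilon^2}2.\tag{5.11}$$

Let $\tilde y_{(k)}\le\theta<\tilde y_{(k+1)}$ and $\tilde P=\{i:\tilde y_i>\theta\}$. Since $f$ is monotone, the set $\{i:y_i>\theta\}$ either contains $P_k$ or is contained in it. In the first case $P_k\setminus\tilde P\subset F(\theta)$, and in the second case $\tilde P\setminus P_k\subset F(\theta)$. These two differences have the same size, so $|\tilde P\setminus P_k|\le|F(\theta)|$.

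Suppose that $\kappa M_k(\tau)\ge D_\tau$. Then $j=\lceil\kappa M_k(\tau)\rceil\le2\kappa M_k(\tau)$. If $|F(\theta)|\le2j$, we have
$$|\tilde P\setminus P_k|+D_\tau\le5\kappa M_k(\tau)=M_k(\tau)/C_1,$$
and the candidate is not bad by Theorem 2.1.

A bad candidate therefore has $|F(\theta)|>2j$ for every $\theta$ in its interval. Fewer than $j$ labels are closer to $\theta$ than $\omega_j(\theta)$, so
$$j\,\omega_j(\theta)\le\sum_{i\in F(\theta)}|\tilde y_i-\theta|.$$
Integrating and using (5.11) proves the first claim.

For the second claim, note that $j\le2D_\tau$ and $\omega_j\le1$, and that the intervals of integration have total length at most one. ∎

**Lemma 5.6.** *There are numerical constants $\eta$ and $C_3$ such that, on the $(\tau,\eta)$-grid,*
$$\sum_k\pi_\tau(k)\ \ge\ \frac14\sum_{l:\ m\gamma_l\ge C_3(D+\log m)}J_l^2\gamma_l\ -\ 9\varepsilon^2.$$

*Proof.* Consider only cells with $J_l>0$, and let
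$$V_l:=\big[f(u_l)+J_l/6,\ f(u_{l+1})-J_l/6\big].$$
Say that $i$ *reaches* the cell $l$ if $g_i\notin I_l$ and the segment between $y_i$ and $\tilde y_i$ meets $V_l$. In that case the segment covers a length of at least $J_l/6$ of the interval $(f(u_l),f(u_{l+1}))$. These intervals are disjoint. Hence the sum of $J_l^2$ over the cells reached by $i$ is at most $36(\tilde y_i-y_i)^2$.

Call a cell *spoiled* if more than $m\gamma_l$ indices reach it. Summing over $i$ gives
$$\sum_{l\text{ spoiled}}J_l^2\gamma_l\le36\varepsilon^2.\tag{5.12}$$

Now take an unspoiled cell with $m\gamma_l\ge C_3(D+\log m)$, where $C_3:=\max\{C_0,256\}$. By (5.1), at most $4m\gamma_l$ indices lie in this cell or reach it. Let $\theta$ be in the middle third of $[f(u_l),f(u_{l+1})]$. Every other index satisfies $|\tilde y_i-\theta|\ge J_l/6$, and it satisfies $\tilde y_i\le\theta$ exactly when $g_i\le u_l$.

Thus $k:=|\{i:\tilde y_i\le\theta\}|$ differs from $N((-\infty,u_l])$ by at most $4m\gamma_l$. By (5.3), $\gamma_l\le C\eta\bar p_l$. For small $\eta$, (5.1) therefore gives $1\le k<m$ and $p_k\asymp\bar p_l$. Using (5.3) again, we find
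$$M_k(\tau)\ge c\,m\gamma_l/\eta,$$
with $c$ independent of $\eta$.

Fix $\eta$ so small that $\kappa M_k(\tau)\ge5m\gamma_l$. Then the cutoff does not remove $k$. Moreover, $j=\lceil\kappa M_k(\tau)\rceil>4m\gamma_l$, so $\omega_j(\theta)\ge J_l/6$. The middle third thus contributes at least
$$5\gamma_l\cdot\frac{J_l}3\cdot\frac{J_l}6\ge\frac14J_l^2\gamma_l$$
to the total weight. Summing over the cells and using (5.12) completes the proof. ∎

*Proof of Theorem 2.2.* In case (a), Lemma 5.2 gives $\Delta_f(t)^2\lesssim t$. So in both cases the hypotheses imply $t\ge16/m$ if $C$ is large. Choose $t_*\in\mathcal T$ with $t/16<t_*\le t/8$, and let $\tau\in\mathcal T$ with $\tau\ge t_*$. Then $D_\tau\le256D_t$, and the noise sensitivity at $\tau$ is at least $1/16$ of that at $t$.

In case (a), we have $\sum_lJ_l^2\le1$. The cells omitted in Lemma 5.6 therefore contribute at most $C_3(\log m)/m$ to $\sum_lJ_l^2\gamma_l$. By Lemma 5.2, the total weight is at least
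$$c\,\Delta_f(t)^2-9\varepsilon^2-C_3(\log m)/m.$$
By Lemma 5.5, the bad candidates have weight at most $\varepsilon^2/2+512D_t/m$.

In case (b), the cutoff removes all candidates with $\kappa M_k(\tau)<D_\tau$. The bad ones thus have weight at most $\varepsilon^2/2$. By (5.3), every cell that meets $[-R,R]$ satisfies
$$m\gamma_l\ge c\,m\,t\,\bar\Phi(R)\ge C_3(D+\log m).$$
The increments of $f_R$ are at most $J_l$ on these cells and vanish on all others. By Lemmas 5.2 and 5.6, the total weight is at least $c\,\Delta_{f_R}(t)^2-9\varepsilon^2$.

In either case, if $C$ is large, then at every scale $\tau\ge t_*$ more than half of the weight lies within distance $\tau$ of $x_0$. In particular, some candidate is within distance $t_*$ of $x_0$, and this candidate passes at all scales $\tau\ge t_*$. The output $\hat x$ therefore passes at scale $t_*$ as well. Two strict majorities intersect, so $\|\hat x-x_0\|_2\le3t_*$. Hence $\angle(\hat x,x_0)\le3\pi t_*/2\le t$. ∎

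*Proof of Theorem 1.2.* Let $C$ be the constant in (2.1), and put $\zeta:=\varepsilon+\sqrt{(d+\log m)/m}$. If $\Delta_f(1)\ge C\zeta$, choose $t\in(0,1]$ with $\Delta_f(t)=C\zeta$ and apply Theorem 2.2(a). Otherwise, subadditivity bounds $\Delta_f$ by $4\Delta_f(1)<4C\zeta$ on all of $[0,\pi]$. ∎

### 5.4. Proof of Theorem 2.4

Put $\tau:=t/2$, and let $H$ be the set of vectors of norm $\tau$ in $\Pi\big((K-x_0)\cap tB_2^n\big)$. For $h\in H$, write $\chi_i:=\langle a_i,h\rangle$. Let $z_i:=\tilde y_i-y_i$, and put
$$j:=\max\{1,\lceil m\varepsilon^2\rceil\},\qquad W:=j\sqrt{\log(em/j)}\lesssim m\varepsilon^2\sqrt{\log(e/\varepsilon)}+\log m.$$

(1) *The event.* Condition on $\mathbf g$. At most $m^2$ non-empty index sets $S$ are consecutive in the order of the $g_i$. By (T4), (T1) and a union bound, the sums below deviate from their means by at most $C\tau\sqrt{|S|D_t}$, uniformly in such $S$ and in $h\in H$, with probability at least $1-m^{-3}$. The arithmetic–geometric mean inequality then gives
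$$\sum_{i\in S}|\chi_i|\le2\tau|S|+C\tau D_t,\qquad\sum_{i\in S}(\pm\chi_i-\tau)_+\ge c\tau|S|-C\tau D_t.\tag{5.13}$$
We also assume (5.1), and (5.2) for $T=H$ and $T=\{x_0\}$. All of this holds with probability at least $1-1/m$.

(2) *Reduction to $H$.* Suppose that a solution of (2.2) has error larger than $t$. By convexity, there is a feasible $x$ with $\|x-x_0\|_2=t$ and $\mathcal L(Ax)\le\mathcal L(\mathbf g)$. For $\alpha:=\langle x,x_0\rangle$, the linear constraint gives
$$|1-\alpha|=|\langle x_0-\bar x,\,x-x_0\rangle|\le t/4.$$
Hence $\|\Pi x\|_2$ and $\|\Pi x\|_2/\alpha$ both exceed $\tau$, and $\mathcal L(\mathbf g+A\Pi x/\alpha)\le(1+\tau)\mathcal L(\mathbf g)$. Put $h:=\tau\Pi x/\|\Pi x\|_2\in H$ and $v:=\mathbf g+Ah$. By convexity again,
$$\mathcal L(v)-\mathcal L(\mathbf g)\le\tau\,\mathcal L(\mathbf g).\tag{5.14}$$

For each level $\theta\in(0,1)$, choose $b=b(\theta)$ such that $y_i>\theta$ implies $g_i\ge b$ and $y_i<\theta$ implies $g_i\le b$. We take $b=\sup\{u:f(u)\le\theta\}$ whenever this is finite. Let $\mathcal L_\theta$ denote the integrand of $\mathcal L$.

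(3) *The loss at the signal.* Let $R$ be the $j$-th largest of the $|g_i|$. Clipping the $g_i$ to $[-R,R]$ changes each $\mathcal L_\theta$ by at most $\sum_i(|g_i|-R)_+$. Use the clipped value of $b(\theta)$ as intercept. Then the index $i$ contributes only if $\theta$ lies between $y_i$ and $\tilde y_i$, and it contributes at most $2R|\theta-\tilde y_i|$. Integrating and using (5.2), we obtain
$$\mathcal L(\mathbf g)\le Rj+\sum_i(|g_i|-R)_+=\max_{|S|=j}\sum_{i\in S}|g_i|\le CW.\tag{5.15}$$

(4) *The increment at one level.* Let $\beta$ be an optimal intercept for $\mathcal L_\theta(v)$. We treat the case $\beta\ge b$; the other case is symmetric. Put $\beta':=\max\{b,\beta-12\tau\}$. Then $\mathcal L_\theta(v)-\mathcal L_\theta(\mathbf g)\ge\sum_iT_i$, where
$$T_i:=\big((\theta-\tilde y_i)(v_i-\beta)\big)_+-\big((\theta-\tilde y_i)(g_i-\beta')\big)_+.$$
We claim that
$$T_i\ge(y_i-\theta)_+\Big[\tfrac12(b-v_i)_++(6\tau-3|\chi_i|)\,\mathbb 1\{g_i<\beta'\}\Big]-C|z_i|\,(|\chi_i|+\tau)\,\mathbb 1\{|y_i-\theta|\le2|z_i|\}.\tag{5.16}$$
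Note that $(b-v_i)_+\le|\chi_i|$ whenever $y_i>\theta$. There are four cases.

- If $|y_i-\theta|\le2|z_i|$, then $|\tilde y_i-\theta|\le3|z_i|$. Both $T_i$ and the first term on the right are $O(|z_i|(|\chi_i|+\tau))$ in absolute value.
- If $\theta-y_i>2|z_i|$, then $\tilde y_i<\theta$ and $g_i\le\beta'$. Hence $T_i\ge0$.
- If $y_i-\theta>2|z_i|$ and $g_i\ge\beta'$, then $T_i=(\tilde y_i-\theta)(\beta-v_i)_+\ge\frac12(y_i-\theta)(b-v_i)_+$.
- If $y_i-\theta>2|z_i|$ and $g_i<\beta'$, then $\beta'>b$ and so $\beta=\beta'+12\tau$. Hence $T_i\ge(\tilde y_i-\theta)(12\tau-|\chi_i|)\ge(y_i-\theta)(6\tau-\frac32|\chi_i|)$.

This proves (5.16).

The weights $(y_i-\theta)_+\mathbb 1\{g_i<\beta'\}$ lie in $[0,1]$, and their superlevel sets are consecutive in the order of the $g_i$. Integrating the first bound in (5.13) over these superlevel sets gives
$$\sum_i(y_i-\theta)_+(6\tau-3|\chi_i|)\,\mathbb 1\{g_i<\beta'\}\ge-C\tau D_t.$$

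Now use the $(\tau,1/2)$-grid. Suppose that $m\gamma_l\ge CD_t$ and that $\theta$ lies in the middle third of $[f(u_l),f(u_{l+1})]$, with $J_l>0$. Then $b\in I_l$. Every index with $g_i\in I_{l+1}$ has $y_i-\theta\ge J_l/3$ and $g_i-b\le\tau$. By (5.1) and the second bound in (5.13),
$$\sum_i(y_i-\theta)_+(b-v_i)_+\ge\frac{J_l}3\sum_{i:\,g_i\in I_{l+1}}(-\chi_i-\tau)_+\ge c\,\tau J_l\,m\gamma_l.$$
In the symmetric case, one uses $I_{l-1}$ instead. At all other levels the sum on the left is non-negative.

(5) *Conclusion.* The cells with $m\gamma_l<CD_t$ contribute at most $CD_t/m$ to $\sum_lJ_l^2\gamma_l$. Integrating (5.16) over $\theta$ and applying Lemma 5.2, we obtain
$$\mathcal L(v)-\mathcal L(\mathbf g)\ge c\,\tau m\,\Delta_f(t)^2-C\tau D_t-C\sum_iz_i^2\,(|\chi_i|+\tau).$$
Since $z_i^2\le1$ and $\sum_iz_i^2\le j$, the bound (5.2) shows that the last sum is at most $C\tau(W+D_t)$. Together with (5.14) and (5.15), this yields
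$$\Delta_f(t)^2\lesssim\frac{W+D_t}m\lesssim\varepsilon^2\sqrt{\log(e/\varepsilon)}+\frac{D_t}m.$$
This contradicts the hypothesis if the constant in the theorem is large enough. ∎
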